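# On the overshoot of a projected dynamical system for strongly pseudomonotone variational inequalities with large step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far a trajectory of the projected dynamical system with step size $\alpha$, started in the feasible set, can move away from the solution of a $\gamma$-strongly pseudomonotone, $L$-Lipschitz variational inequality. The relative overshoot admits a bound depending only on $\gamma$ and $L$ if and only if $\gamma\ge L$. For every $\gamma<L$ and all large $\alpha$, we construct an affine strongly monotone problem on a polytope of dimension $O(\ln^3(\alpha L))$ whose overshoot exceeds $(\alpha L)^{(L-\gamma)/(2L+2\gamma)}$. For strongly monotone problems we prove an upper bound with exponent $(L-\gamma)/(2L)$. For strongly pseudomonotone problems with $0.95L\le\gamma<L$, we prove exponential stability on the whole feasible set for every step size, with overshoot exponent at most $2(L-\gamma)/L$.

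**Keywords** Projected dynamical system · Overshoot · Lower bound · Strong pseudomonotonicity · Variational inequality

## 1 Introduction

The purpose of this paper is to determine how far the exponential stability estimate for the system

$$\frac{dx}{dt}=\lambda\{-x+P_\Omega(x-\alpha F(x))\} \tag{1}$$

extends to large step sizes $\alpha$. The equilibria of (1) are the solutions of the variational inequality defined by $F$ and $\Omega$. The estimate in question is

$$\|x(t)-x^*\|\le \mu\,\|x(0)-x^*\|\,e^{-\eta t}\qquad\forall t\ge0. \tag{2}$$

Let $F$ be strongly pseudomonotone with modulus $\gamma$ and Lipschitz continuous with modulus $L$. Hu and Wang [7] obtained global exponential stability under the condition $\gamma>2L$, which does not involve $\alpha$. Ha, Strodiot and Vuong [6] observed that strongly monotone operators never satisfy this condition. They replaced it by $\alpha<2\gamma/L^2$ and proved (2) with $\mu=1$, extending [12]. A residual inequality of Vuong [15], also used in [10], enlarges the range to $\alpha<4\gamma/L^2$.

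For strongly monotone operators, exponential convergence is also studied in [1,5,16], and the best response dynamics, which correspond to $\alpha=\infty$, in [2]. A standard tool in this setting is the regularized gap function of Fukushima [4]. Used directly, it gives a constant $\mu$ of order $\sqrt\alpha$ (see Remark 2). Transient growth has been quantified for accelerated gradient methods [11], but we know of no earlier result showing that $\mu$ must be unbounded in $\alpha$ for system (1).

We make two contributions. Put $\theta=\gamma/L$ and, for $\theta<1$,

$$a_*(\theta)=\frac12-\frac{\theta}{\sqrt{2+2\theta^2}}>\frac{1-\theta}{2(1+\theta)}. \tag{3}$$

The main contribution is a lower bound. For every $\theta<1$, every $a<a_*(\theta)$ and all large $\alpha$, there is a strongly monotone problem on a polytope for which (2) forces $\mu>(\alpha L)^a$. Its operator is a multiple of a rotation plus a constant, and its dimension is $O(\ln^3(\alpha L))$. In contrast, $\mu=1$ is admissible for all $\alpha$ when $\gamma\ge L$. Thus, for an estimate with $\mu$ depending only on the two moduli, the constant $2$ of Hu and Wang can be lowered to $1$ and no further.

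The second contribution consists of upper bounds whose exponents have the same order. For strongly monotone operators the exponent is at most $(1-\theta)/2$, which is within a factor $1+\theta$ of the lower bound. For strongly pseudomonotone operators with $0.95\le\theta<1$, estimate (2) holds on $\Omega$ for every $\alpha$, with exponent at most $2(1-\theta)$. This condition admits nonmonotone operators in every dimension, whereas $\gamma>2L$ turns out to force $\Omega$ to lie in a line.

Section 2 collects the preliminaries. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be Lipschitz continuous with modulus $L>0$. Problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in\Omega$.

**Definition 1** Let $\gamma>0$. The operator $F$ is

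(a) *strongly monotone* with modulus $\gamma$ if $\langle F(z)-F(x),z-x\rangle\ge\gamma\|z-x\|^2$ for all $x,z\in\Omega$;

(b) *strongly pseudomonotone* with modulus $\gamma$ if, for all $x,z\in\Omega$,
$$\langle F(x),z-x\rangle\ge0\implies\langle F(z),z-x\rangle\ge\gamma\|z-x\|^2.$$

Property (a) implies (b). Under (b), the problem has exactly one solution $x^*$ [9, Theorem 2.1], and

$$\langle F(z),z-x^*\rangle\ge\gamma\|z-x^*\|^2\qquad\forall z\in\Omega. \tag{4}$$

Since $F$ is given on $\Omega$, **all trajectories in this paper start in $\Omega$**. They exist uniquely for $t\ge0$ and remain in $\Omega$. Indeed, after extending $F$ by $F\circ P_\Omega$, variation of constants expresses $x(t)$ as an average of $x(0)$ and values of $P_\Omega$. By uniqueness, a nonconstant trajectory never reaches $x^*$.

**Definition 2** The *overshoot* of (1) is the supremum of $\|x(t)-x^*\|/\|x(0)-x^*\|$ over $t\ge0$ and $x(0)\in\Omega\setminus\{x^*\}$.

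Every constant $\mu$ admissible in (2) is at least the overshoot.

**Proposition 1** *If $\dim\Omega\ge2$ and $F$ is strongly pseudomonotone with modulus $\gamma$, then $\gamma\le L$.*

*Proof* Take $x$ in the relative interior of $\Omega$. There is $w\ne0$ orthogonal to $F(x)$ with $x+w\in\Omega$. Then $\gamma\|w\|^2\le\langle F(x+w)-F(x),w\rangle\le L\|w\|^2$. □

**Remark 1** In particular, the values $\gamma=11$ and $L=5$ reported for the planar problem in [6, Example 3] cannot both hold. The stability conclusion for that example is unaffected. Its feasible set is a unit disc with $x^*$ on the boundary, so (4) holds with the very large modulus $\frac12\|F(x^*)\|-L$, and Proposition 2 below uses only (4).

In the proofs we translate and rescale so that

$$x^*=0,\qquad\lambda=L=1,\qquad\gamma=\theta.$$

This replaces $\alpha$ by $\alpha L$. We write

$$\varepsilon=1-\theta,\qquad\delta=1/\alpha,\qquad y=P_\Omega(x-\alpha F(x)),\qquad d=y-x=\dot x.$$

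We shall use the function

$$G(x)=\max_{z\in\Omega}\Big\{-\langle F(x),z\rangle-\frac\delta2\|z-x\|^2\Big\}\ge-\frac\delta2\|x\|^2, \tag{5}$$

which is the gap function of [4] minus $\langle F(x),x\rangle$. The maximum is attained only at $y$. As a function of the pair $(F(x),x)$ it is continuously differentiable, with partial gradients $-y$ and $\delta d$. Writing $\dot F$ for the derivative of the locally Lipschitz map $t\mapsto F(x(t))$, we obtain

$$\dot G=-\langle\dot F,y\rangle+\delta\|d\|^2\qquad\text{for almost every }t. \tag{6}$$

The next lemma is a quantitative form of the first-order condition for pseudomonotonicity [8].

**Lemma 1** *Let $\Omega$ have nonempty interior, and let $F$ be strongly pseudomonotone with $\theta<1$, normalized as above. Along a nonconstant trajectory, for almost every $t$,*

$$\langle\dot F,y\rangle\ge(1-3\varepsilon)\|y\|^2-\frac{3\langle F(x),y\rangle^2}{\theta^2\|x\|^2}-\|x\|\|y\|.$$

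*Proof* Let $z\neq0$ be an interior point at which $F$ is differentiable. The quadratic form $B(w)=\langle w-F'(z)w,w\rangle$ satisfies $0\le B(w)\le2\|w\|^2$. If $w\perp F(z)$, Definition 1(b) applied to $z$ and $z+\tau w$, with $\tau\downarrow0$, gives $B(w)\le\varepsilon\|w\|^2$.

Split an arbitrary $w$ into components orthogonal and parallel to $F(z)$. Since $\sqrt B$ is a seminorm and $\|F(z)\|\ge\theta\|z\|$ by (4),

$$B(w)\le\Big(\sqrt\varepsilon\|w\|+\frac{\sqrt2\,|\langle F(z),w\rangle|}{\theta\|z\|}\Big)^2\le3\varepsilon\|w\|^2+\frac{3\langle F(z),w\rangle^2}{\theta^2\|z\|^2}.$$

Hence, for every $h$,

$$\langle F'(z)h,w\rangle\ge\Psi(z,h,w):=(1-3\varepsilon)\|w\|^2-\frac{3\langle F(z),w\rangle^2}{\theta^2\|z\|^2}-\|h-w\|\|w\|.$$

By the theorems of Rademacher and Fubini,

$$\langle F(z+\tau h)-F(z),w\rangle\ge\int_0^\tau\Psi(z+sh,h,w)\,ds$$

for almost every segment $[z,z+\tau h]$ in $\Omega\setminus\{0\}$. By continuity this holds for every such segment. Take $z=x(t)$, $z+\tau h=x(t+\tau)$ and $w=y(t)$, divide by $\tau$, and let $\tau\downarrow0$. Then $h-w\to-x(t)$, and the claim follows. □

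## 3 Global exponential stability for large step sizes

We begin with a range of parameters in which the distance to the solution decreases.

**Proposition 2** *Suppose that a solution $x^*$ satisfies (4) with $\gamma>L/2$, and that $\alpha(L-\gamma)\le1$. Then (2) holds with*

$$\mu=1,\qquad\eta=\frac\lambda2\cdot\frac{\alpha(2\gamma-L)}{1+\alpha(2\gamma-L)}.$$

*If $\gamma\ge L$, this applies to every $\alpha>0$.*

*Proof* For $x\ne0$ set

$$X=\frac{\langle x,y\rangle}{\|x\|^2},\qquad Y=\frac{\|y\|}{\|x\|},\qquad Q=-\frac{\langle F(x),y\rangle}{\|x\|^2}.$$

Then $\frac{d}{dt}\ln\|x\|=X-1$. The projection inequality $\langle x-\alpha F(x)-y,\,0-y\rangle\le0$ reads

$$Q\ge\delta(Y^2-X). \tag{7}$$

For $s\in(0,1]$ we have $sy\in\Omega$, so (4) and Lipschitz continuity give

$$-\langle F(x),sy\rangle\le\|x-sy\|\|sy\|-\theta\|sy\|^2\le\tfrac12\|x-sy\|^2+(\tfrac12-\theta)\|sy\|^2.$$

Consequently,

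$$Q+X\le\frac1{2s}+\varepsilon sY^2. \tag{8}$$

Combine (7) with (8) for $s=1$, and use $\delta\ge\varepsilon$ and $Y^2\ge2X-1$. This gives

$$(2\theta-1+\delta)(X-1)\le-\tfrac12(2\theta-1),$$

and integration finishes the proof. □

For larger steps we multiply a gap function by a power of the distance to the solution.

**Theorem 1** *Let $F$ be strongly monotone with modulus $\gamma<L$, and let $\alpha\ge1/\gamma$. Then (2) holds with*

$$\mu=\frac32\Big(\frac{\alpha L^2}{\gamma}\Big)^{(1-\theta)/2},\qquad\eta=\frac{\lambda(1-\theta)}2.$$

*Proof* Put $f=F(x)-F(0)$ and $E=G+\langle f,x\rangle$. From (5), strong monotonicity and $\langle F(0),y\rangle\ge0$,

$$\Big(\theta-\frac\delta2\Big)\|x\|^2\le E\le-\langle f,d\rangle-\frac\delta2\|d\|^2\le\frac\alpha2\|x\|^2. \tag{9}$$

Strong monotonicity also gives $\langle\dot F,d\rangle\ge\theta\|d\|^2$. By (6) and (9),

$$\dot E=-\langle\dot F,d\rangle+\delta\|d\|^2+\langle f,d\rangle\le-E-\Big(\theta-\frac\delta2\Big)\|d\|^2. \tag{10}$$

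Next, $\|x-f\|^2\le2\varepsilon\|x\|^2$, so (9) yields $E+\langle x,d\rangle\le\sqrt{2\varepsilon}\|x\|\|d\|$. Since $E\ge0$,

$$E\,\langle x,d\rangle\le\frac\varepsilon2\|x\|^2\|d\|^2. \tag{11}$$

This is trivial when $\langle x,d\rangle\le0$, and otherwise follows from the arithmetic–geometric mean inequality.

Let $q=(2\theta-\delta)/\varepsilon$ and $W=E\|x\|^q$. Then (10) and (11) imply $\dot W\le-W$. Using (9) and $\delta\le\theta$, we get

$$\|x(t)\|^{q+2}\le\frac\alpha\theta\,e^{-t}\|x(0)\|^{q+2}.$$

Finally, $1/(q+2)=\varepsilon/(2-\delta)$ lies between $\varepsilon/2$ and $(\varepsilon+\delta)/2$, and $(\alpha/\theta)^{\delta/2}\le\alpha^{1/\alpha}<3/2$. □

**Remark 2** Taking $q=0$ in this proof gives $\mu=\sqrt{\alpha L^2/\gamma}$ and $\eta=\lambda/2$. If $F$ is moreover a gradient, then (9) shows that the potential of $F-F(x^*)$ decreases along trajectories, so the overshoot is at most $\sqrt{L/\gamma}$. For $\Omega=\mathbb R^n$ it equals $1$. The growth found in Section 4 therefore needs both a constraint and a nongradient operator.

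**Theorem 2** *Let $F$ be strongly pseudomonotone with modulus $\gamma$, where $0.95L\le\gamma<L$. Then (2) holds for every $\alpha>0$ with suitable $\mu,\eta>0$. If $\alpha(L-\gamma)\ge1$, one may take*

$$\mu=(\alpha L)^{2(1-\theta)},\qquad\eta=\lambda/15.$$

*Proof* By Proposition 2 we may assume $\delta\le\varepsilon\le1/20$. We may also assume that $\Omega$ has nonempty interior, because projecting $F$ onto the span of $\Omega$ preserves the hypotheses and the trajectories.

Keep the notation $X,Y,Q$, and set

$$D=\frac{\|d\|}{\|x\|},\qquad p=1+Q,\qquad g=1+\frac{G}{\|x\|^2}=p-\frac\delta2D^2.$$

By (7), $Q\ge\delta(Y^2-Y)\ge-\delta/4$, so $p\ge79/80$. Since $\langle F(0),y\rangle\ge0$, we also have $Q\le Y$.

We claim that $\delta(1-X)\le1$. This is clear if $X\ge-1$. If $X<-1$, then $(Y-1)(Y+X)\ge0$, and hence

$$\delta Y(1-X)\le\delta(Y^2-X)\le Q\le Y,$$

which proves the claim. As $D^2=(Y^2-X)+(1-X)$, we deduce from (7) that

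$$\delta D^2\le p,\qquad p/2\le g\le p. \tag{12}$$

Let $Z=(2\varepsilon Y^2+\frac14)^{1/2}$. Taking $s=1/(Z+\frac12)$ in (8) gives $X-1\le Z-p$. Therefore

$$g(X-1)\le\max\Big\{p(Z-p),\frac p2(Z-p)\Big\}\le\frac38Z^2-\frac13p^2. \tag{13}$$

The last step amounts to $(3Z-4p)^2\ge0$ and $(3Z-2p)^2\ge0$.

Now put $q=1/(2\varepsilon)\ge10$ and consider

$$W=G\|x\|^q+\frac q{q+2}\|x\|^{q+2}=\Big(g-\frac2{q+2}\Big)\|x\|^{q+2}.$$

By (6), Lemma 1, (12) and (13),

$$\begin{aligned}
\frac{\dot W}{\|x\|^{q+2}}&=\frac{\dot G}{\|x\|^2}+qg(X-1)\\
&\le-\Big(\frac58-3\varepsilon\Big)Y^2+Y+p+\frac{3Q^2}{\theta^2}+q\Big(\frac3{32}-\frac{p^2}3\Big).
\end{aligned}$$

The terms in $Y$ sum to at most $10/19$. Moreover, $3/\theta^2\le10/3\le q/3$ and $p^2=Q^2+2p-1$. Using $p\ge79/80$ and $q\ge10$, we find

$$\frac{\dot W}{\|x\|^{q+2}}\le\frac{10}{19}+p+q\Big(\frac{41}{96}-\frac{2p}3\Big)\le(1.54-0.234q)p\le-0.08qp.$$

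Since $W\le p\|x\|^{q+2}$, it follows that $\dot W\le-0.08qW$.

By (5), $g\ge39/40$. Also $Q\le Y\le1+D$ and $\alpha\ge20$, so $g\le2+D-\frac\delta2D^2\le2+\frac\alpha2\le\frac45\alpha$. Thus

$$\tfrac45\|x\|^{q+2}\le W\le\tfrac45\alpha\|x\|^{q+2},$$

and consequently

$$\|x(t)\|^{q+2}\le\alpha\,e^{-0.08qt}\|x(0)\|^{q+2}.$$

The result follows from $1/(q+2)\le2\varepsilon$ and $0.08q/(q+2)\ge1/15$. □

## 4 Examples and the lower bound

We first check that Theorem 2 covers nonmonotone operators, using a variant of [6, Example 2].

**Example 1** Let $0<\theta<1$ and $\chi(r)=\min\{r,\theta+|r-1|\}$. On $\mathbb R^n$ define $F(x)=\chi(\|x\|)x/\|x\|$, with $F(0)=0$. The function $\chi$ is $1$-Lipschitz and satisfies $\theta r\le\chi(r)\le r$, so the law of cosines shows that $F$ is $1$-Lipschitz.

If $\langle F(x),z-x\rangle\ge0$, then $\langle z,z-x\rangle\ge\|z-x\|^2$, whence $\langle F(z),z-x\rangle\ge\theta\|z-x\|^2$. Thus $F$ is strongly pseudomonotone with modulus $\theta$. It is not monotone, since $\chi$ decreases on $(\frac{1+\theta}2,1)$.

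We now prove the main result.

**Theorem 3** *Let $0<\gamma<L$, $\lambda>0$ and $0<a<a_*(\theta)$. There is a constant $C_0$, depending only on $\theta$ and $a$, with the following property. Whenever $\alpha L\ge C_0$, there exist*

- *a polytope $\Omega\subset\mathbb R^n$ with $n\le C_0\ln^3(\alpha L)$,*
- *an operator $F(x)=LUx+c$, with $U$ orthogonal, that is strongly monotone with modulus $\gamma$,*
- *a trajectory of (1) in $\Omega$ and a time $T>0$,*

*such that*

$$\|x(T)-x^*\|>(\alpha L)^a\,\|x(0)-x^*\|>0. \tag{14}$$

We prescribe an expanding spiral and then build a convex set that makes the system follow it. A planar spiral returns to its earlier directions, which conflicts with the supporting half-spaces already imposed. We use instead a screw line in Hilbert space, in the sense of [14], whose Gram kernel is the Szegő kernel of a half-plane. Helices with a half-space property are used in [3] for a different purpose, the construction of long curves. Step 3 is Rockafellar's construction of a convex function from its subgradients [13].

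*Proof* We again take $\lambda=L=1$. The remaining notation is local to this proof.

**Step 1: the spiral.** Set

$$S=\sqrt{1-\theta^2},\quad\nu=\sqrt{2+2\theta^2},\quad m=\frac{\nu-2\theta}S,\quad k=\frac{4\theta}S,\quad b=S-m\theta.$$

From $\nu^2-4\theta^2=2S^2$ one obtains $m>0$ and

$$b=\frac{\nu m}2>0,\qquad b(k+m)=\nu=mS+2\theta,\qquad\frac m{k+2m}=a_*(\theta). \tag{15}$$

Regard $\ell^2(\mathbb C)$ as a real Hilbert space with $\langle z,w\rangle=\operatorname{Re}\sum_jz_j\bar w_j$. Let $A$ be multiplication by $\theta-iS$. It is orthogonal, and $\langle Az,z\rangle=\theta\|z\|^2$. For $s\in\mathbb R$ define

$$\kappa(s)=\Big(\frac{s^j}{(1-is)^{j+1}}\Big)_{j\ge0},\qquad u(s)=e^{ms}\kappa(s).$$

The coordinates and their derivatives decay geometrically, locally uniformly in $s$, so these curves are smooth. Summing a geometric series gives

$$\sum_j\kappa_j(r)\overline{\kappa_j(s)}=\frac1{1-i(r-s)}.$$

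Hence $\|\kappa\|=1$, and $\|\kappa'\|$ and $\|\kappa''\|$ are constant. With $\tau=r-s$,

$$\langle Au(r),u(s)\rangle=e^{m(r+s)}\,\frac{\theta+S\tau}{1+\tau^2}.$$

Differentiation in $s$ yields

$$\langle Au(r),u'(s)\rangle=e^{2ms}\phi(\tau),\qquad\phi(\tau)=e^{m\tau}\,\frac{-b+\nu\tau+(m\theta+S)\tau^2+mS\tau^3}{(1+\tau^2)^2}. \tag{16}$$

We claim that

$$\phi(0)=-b,\qquad\phi'(0)=bk,\qquad\phi(\tau)\ge-be^{-k\tau}\quad\forall\tau\in\mathbb R. \tag{17}$$

The equalities follow from (15), which also gives $-b+\nu\tau\ge-be^{-(k+m)\tau}$. The quadratic term of the numerator in (16) is nonnegative, and so is the cubic term when $\tau\ge0$. When $\tau<0$, we have $mS\tau^3\ge(-b+\nu\tau)\tau^2$. In both cases the numerator is at least $-be^{-(k+m)\tau}(1+\tau^2)$, and (17) follows.

**Step 2: the speed and the truncation.** By (15) we can fix $\ell>k$ so that $\sigma=\ell+2m$ satisfies $m/\sigma>a$. In Steps 2 and 3, the positive constants $c_1,C$ and those implicit in $O(\cdot)$ depend only on $\theta$ and $\ell$.

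Let $N\ge2$ be a constant to be chosen, and let $\alpha>N^2$. Define

$$R=\frac1\sigma\ln\frac\alpha{N^2},\qquad\rho(s)=\frac N\alpha e^{\sigma s},\qquad v=\frac{u'}\rho,\qquad H(s)=\frac{e^{2ms}}{\rho(s)}=\frac\alpha Ne^{-\ell s}.$$

On $[0,R]$ we have $N/\alpha\le\rho\le1/N$ and $H\ge N$. The spiral will be traversed in the time variable $t=\int_0^s\rho$, so that its velocity is $v$.

Let $\Pi$ be the projection onto the first $J$ complex coordinates. It commutes with $A$. For $s\in[0,R]$ and $j\ge1$,

$$|\kappa_j(s)|+|\kappa_j'(s)|\le(j+2)\Big|\frac s{1-is}\Big|^{j-1}\le(j+2)\exp\Big(-\frac{j-1}{2(1+R^2)}\Big).$$

Since $R=O(\ln\alpha)$ and $e^{mR}\le\sqrt\alpha$, we can choose $J=O(\ln^3\alpha)$ such that

$$\|u-\Pi u\|+\|u'-\Pi u'\|\le1/\alpha\quad\text{on }[0,R]. \tag{18}$$

Call a $C^1$ curve $p$ on $[0,R]$ *small* if

$$\|p(s)\|+\|p'(s)\|+\int_s^R\|p'\|\le C\sqrt{H(s)/N}\qquad\forall s\in[0,R].$$

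The following three curves are small, as are their images under linear maps of norm at most one.

- The curve $u$, because $\|u\|+\|u'\|\le Ce^{ms}$ and $e^{2mR}=H(R)/N\le H(s)/N$.
- The curve $v/\sqrt\alpha$, because $\|v\|+\|v'\|\le Ce^{ms}/\rho(s)$, this bound decays exponentially, and $e^{2ms}/(\alpha\rho(s)^2)\le H(s)/N$.
- The curve $\sqrt\alpha\,(u-\Pi u)$, by (18), $R=O(\ln\alpha)$ and $H\ge N$.

Since $H$ decreases, the length of a small curve on $[s,r]\subset[0,R]$ is at most

$$C\min\{1,r-s\}\sqrt{H(s)/N}. \tag{19}$$

**Step 3: a convex function.** Define curves in $\mathbb C^J$ by

$$y=\Pi(u+v),\qquad\xi=-\Pi(Au+v/\alpha).$$

They satisfy

$$y+\alpha\xi=\Pi u-\alpha A\Pi u. \tag{20}$$

We shall find a convex function $f\ge0$ with $f(0)=0$ and $\xi(s)\in\partial f(y(s))$ for all $s\in[0,R]$.

Expanding the inner product gives

$$\begin{aligned}
\langle y(s),\xi(r)\rangle={}&-\langle v(s),Au(r)\rangle+\langle v(s),A(u-\Pi u)(r)\rangle-\langle\Pi u(s),Au(r)\rangle\\
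&-\alpha^{-1}\langle\Pi u(s),v(r)\rangle-\alpha^{-1}\langle\Pi v(s),v(r)\rangle.
\end{aligned}$$

By (16), the first term is $-H(s)\phi(r-s)$. Each of the other four has the form $\langle p(s),q(r)\rangle$ with $p$ and $q$ small. Hence (17) gives

$$\langle y,\xi\rangle=(b+O(1/N))H,\qquad\langle y,\xi'\rangle=(-bk+O(1/N))H. \tag{21}$$

Next, for $r,s\in[0,R]$ and $\tau=r-s$, consider

$$\Delta(r,s)=\int_s^r\langle y(w)-y(s),\xi'(w)\rangle\,dw.$$

By (17), the contribution of the first term of the expansion to $\Delta(r,s)$ is

$$\begin{aligned}
H(s)\Big[\phi(\tau)+b-bk\int_0^\tau e^{-\ell w}dw\Big]&\ge bkH(s)\int_0^\tau(e^{-kw}-e^{-\ell w})\,dw\\
&\ge c_1\min\{1,\tau^2\}\,H(\min\{r,s\}).
\end{aligned}$$

To verify the last inequality, divide the middle expression by $bkH(\min\{r,s\})$. The quotient is a continuous function of $\tau$ alone and is positive for $\tau\ne0$. It is asymptotic to $(\ell-k)\tau^2/2$ at zero, and tends to $1/k-1/\ell$ at $+\infty$ and to $1/\ell$ at $-\infty$.

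Each of the other four terms contributes $\int_s^r\langle p(w)-p(s),q'(w)\rangle dw$. Its absolute value is at most the product of the lengths of $p$ and $q$ between $s$ and $r$. By (19),

$$\Delta(r,s)\ge(c_1-C/N)\min\{1,\tau^2\}\,H(\min\{r,s\}). \tag{22}$$

Put $h(s)=-\int_s^R\langle y,\xi'\rangle$. Since $\int_s^RH\le H(s)/\ell$ and $k<\ell$, relations (21) and (22) allow us to fix $N$, independently of $\alpha$, so that

$$0\le h(s)\le\langle y(s),\xi(s)\rangle,\qquad\Delta(r,s)\ge0\qquad\forall r,s\in[0,R]. \tag{23}$$

Define the finite convex function

$$f(z)=\max\Big\{0,\ \max_{0\le r\le R}\big[\langle\xi(r),z\rangle-h(r)\big]\Big\}.$$

By (23), $f(0)=0$. Moreover,

$$\big[\langle\xi(s),y(s)\rangle-h(s)\big]-\big[\langle\xi(r),y(s)\rangle-h(r)\big]=\Delta(r,s).$$

So (23) shows that the maximum defining $f(y(s))$ is attained at $r=s$. Therefore $\xi(s)\in\partial f(y(s))$.

**Step 4: the variational inequality.** Keep $\alpha$ and all the preceding objects fixed. For $\Lambda>0$ define, on $\mathbb R^n=\mathbb C^J\times\mathbb R$,

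$$F(z,w)=(Az,w+\Lambda),\qquad\Omega_\Lambda=\{(z,w):\Lambda w\ge f(z)\}.$$

The operator $F$ has orthogonal linear part and is strongly monotone with modulus $\theta$. Since $w\ge0$ on $\Omega_\Lambda$, the origin solves the variational inequality on every closed convex subset of $\Omega_\Lambda$ that contains it.

By Step 3, $(\xi,-\Lambda)$ is an outer normal to $\Omega_\Lambda$ at $(y,f(y)/\Lambda)$. Thus

$$P_{\Omega_\Lambda}\big(y+\alpha\xi,\ f(y)/\Lambda-\alpha\Lambda\big)=\big(y,\ f(y)/\Lambda\big). \tag{24}$$

With $t=\int_0^s\rho$ and $T=\int_0^R\rho$, consider the curve

$$\tilde x(t)=\big(\Pi u(s),\ f(\Pi u(0))/\Lambda\big),\qquad0\le t\le T.$$

It starts in $\Omega_\Lambda$, and its velocity is $(y-\Pi u,0)$. By (20), (24) and nonexpansiveness of the projection,

$$\frac{d\tilde x}{dt}=-\tilde x+P_{\Omega_\Lambda}(\tilde x-\alpha F(\tilde x))+O(1/\Lambda) \tag{25}$$

uniformly on $[0,T]$, with an implicit constant independent of $\Lambda$.

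Take a dense sequence in $\Omega_\Lambda$ beginning with $0$ and $\tilde x(0)$. The projections onto the convex hulls of its initial segments converge pointwise to $P_{\Omega_\Lambda}$. Being nonexpansive, they converge uniformly on compact sets. Hence (25) remains true with $\Omega_\Lambda$ replaced by one of these polytopes, which we call $\Omega$.

The vector field of (1) is $(2+\alpha)$-Lipschitz on $\mathbb R^n$ for every $\Lambda$ and $\Omega$. By Gronwall's inequality, the trajectory with $x(0)=\tilde x(0)$ satisfies $x(T)=\tilde x(T)+O(1/\Lambda)$. Since $\|\Pi u(0)\|=1$,

$$\lim_{\Lambda\to\infty}\frac{\|x(T)\|}{\|x(0)\|}=\|\Pi u(R)\|\ge\Big(\frac\alpha{N^2}\Big)^{m/\sigma}-\frac1\alpha.$$

As $m/\sigma>a$, the right-hand side exceeds $\alpha^a$ for all large $\alpha$. A sufficiently large $\Lambda$ then gives (14), with $n=2J+1=O(\ln^3\alpha)$. □

For fixed $\gamma$ and $L$, let $M(\alpha)$ be the supremum of the overshoot over all strongly pseudomonotone problems with these moduli, in all dimensions. Let $M_0(\alpha)$ be the supremum over the strongly monotone ones. Proposition 2 and Theorems 1–3 give the following statement.

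**Corollary 1** *The function $M$ is bounded on $(0,\infty)$ if and only if $\gamma\ge L$, and in that case $M\le1$. If $\gamma<L$, then*

$$a_*(\theta)\le\liminf_{\alpha\to\infty}\frac{\ln M_0(\alpha)}{\ln\alpha}\le\limsup_{\alpha\to\infty}\frac{\ln M_0(\alpha)}{\ln\alpha}\le\frac{1-\theta}2.$$

*If $0.95\le\theta<1$, the same inequalities hold for $M$ with the upper bound $2(1-\theta)$.*

Both bounds for $M_0$ tend to $1/2$ as $\theta\to0$. Hence the square root in Remark 2 cannot be replaced by a smaller power valid for all $\theta$.

The results of [6] also hold in Hilbert space. There, a single problem exhibits the lower bound for all large step sizes.

**Corollary 2** *Let $\gamma,L,\lambda,a,C_0$ be as in Theorem 3. There are a compact convex set $\Omega\subset\ell^2$ and an affine, $\gamma$-strongly monotone, $L$-Lipschitz operator $F$ such that the overshoot of (1) exceeds $(\alpha L)^a$ for every $\alpha\ge C_0/L$.*

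*Proof* By continuous dependence on $\alpha$, each example of Theorem 3 satisfies (14) for an open set of step sizes. Countably many examples therefore cover $[C_0/L,\infty)$. Scale the polytope and the constant vector of the $j$th example by a common positive factor, so that both lie in the ball of radius $2^{-j}$. This preserves the overshoot.

Let $\Omega$ be the product of the polytopes and $F$ the direct sum of the operators. The system decouples. For a given $\alpha$, start the appropriate factor at its prescribed initial point and all other factors at their solution $0$. □

## 5 Conclusion

The step size restriction in the stability estimate of [6] can be removed, with $\mu$ depending only on $\gamma$ and $L$, exactly when $\gamma\ge L$. For every smaller ratio, the worst-case overshoot over all dimensions grows at least like a power of $\alpha$, even for affine strongly monotone operators on polytopes. We have determined the exponent within a factor $1+\gamma/L$ for strongly monotone operators, and within a factor $8$ for strongly pseudomonotone operators with $0.95L\le\gamma<L$.

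We have not determined the exact exponent, nor whether the overshoot stays bounded as $\alpha\to\infty$ in each fixed dimension. The constant $0.95$ in Theorem 2 is not claimed to be optimal.
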